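# Projective Clustering of Integer Points with a Near-Optimal Exponent in the Number of Subspaces

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the problem of fitting $j$ subspaces of dimension $k$ to $n$ points in $\mathbb R^m$, so as to minimize the total distance from the points to their nearest subspaces. For polynomially bounded integer coordinates, Varadarajan and Xiao gave a $(1+\varepsilon)$-approximation that takes $mn\,\mathrm{polylog}(mn)$ time when $j$, $k$ and $\varepsilon$ are constants. In their algorithm, and in those obtained from later coresets, the exponent of the logarithm is at least quadratic in $j$. We reduce it to $O(jk^2\varepsilon^{-1}\log(2jk/\varepsilon))$. With all parameters part of the input, our running time is
$$2^{\tilde O(jk^2/\varepsilon)}\,(mn)^{1+o(1)}.$$
Under the Exponential Time Hypothesis, any approximation needs an exponent of $\Omega(jk)$. Thus the dependence of our exponent on $j$ is optimal up to logarithmic factors.

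The algorithm builds no coreset. Its main ingredient is a way of sampling many points at once, each in proportion to its distance from an *unknown* shape, for little more than the price of sampling one.

## 1 Introduction

An instance of $(j,k)$ *projective clustering* is a multiset $P$ of $n$ points in $\mathbb R^m$. A *shape* is a union of $j$ subspaces, each of dimension at most $k$. In the *linear* version of the problem the subspaces contain the origin, and in the *affine* version they need not. Fix a constant $\tau\ge1$. We want a shape $F$ that minimizes
$$\mathrm{cost}(P,F)=\sum_{p\in P}\mathrm{dist}(p,F)^\tau,$$
where dist is Euclidean distance. We denote the minimum by opt. The case $\tau=1$ is fitting in the $L_1$ sense, and $\tau=2$ is least squares. In the *integer* problem, the coordinates are integers of magnitude at most $\Delta=(mn)^{O(1)}$.

Subspaces are linear unless we say otherwise. Logarithms are binary, hidden constants may depend on $\tau$, and $\tilde O$ hides powers of $\log(2jk/\varepsilon)$. Our algorithms run on a real RAM that can take square roots and draw uniform and Gaussian random numbers.

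**1.1 Previous Work.** The closest result is the main theorem of Varadarajan and Xiao [24, Theorem 5.1], which $(1+\varepsilon)$-approximates the integer problem in time $mn(\log mn)^{f(j,k,\varepsilon)}$. They reduce the dimension [6], turn the $L_\infty$ coreset of Edwards and Varadarajan [8] into an $L_1$ coreset by sensitivity sampling [20], and search the coreset exhaustively. The function $f$ is left unspecified.

Later work improved the coresets [25, 12, 23]. The smallest bound we know, stated by Tukan et al. [23] for $\tau=2$, is $(k\log(m\Delta))^{O(jk)}\log n$ for fixed $\varepsilon$. The general algorithms for an instance of $N$ points enumerate $N^{\Omega(jk)}$ candidates [5, 3]. So even this coreset leads to an exponent of order at least $j^2k^2$. Other fast algorithms use extra subspaces [10], or discard points or assume regularity of the input [7]. We know of no earlier near-linear approximation scheme whose exponent is subquadratic in $j$, even for lines in the plane (see [9]).

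Two special cases are better understood. One can decide whether $\mathrm{opt}=0$ by branching, with $j^{O(jk)}$ branches [21]. The $j$-means problem has an approximation scheme with parameter dependence $2^{\tilde O(j/\varepsilon)}$ [11], and this was recently shown to be essentially optimal under fine-grained hypotheses [4, 17].

**1.2 Our Results and Techniques.** Throughout, let
$$E=\frac{jk^2}{\varepsilon}\log\frac{2jk}{\varepsilon}.$$
Our main result, Theorem 5.2, is a $(1+\varepsilon)$-approximation for the integer problem, linear or affine, in time
$$mn\,\bigl(2jk\varepsilon^{-1}\log(mn\Delta)\bigr)^{O(E)}\ \le\ 2^{\tilde O(jk^2/\varepsilon)}(mn)^{1+o(1)}.$$
For constant parameters this is $mn\,\mathrm{polylog}(mn)$, as in [24], and the improvement lies in the exponent. For fixed $k$, the parameter dependence is now the same as for $j$-means. For fixed $k$ and $\varepsilon$, the time is polynomial for $j$ up to $\log(mn)/(\log\log mn)^2$, whereas a quadratic exponent allows no more than about $\sqrt{\log mn}$. Theorem 6.1 gives the conditional lower bound $2^{\Omega(jk)}$.

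To explain the technique, suppose we could draw points in proportion to their distances from unions of the optimal subspaces. Then about $E$ draws would let us rebuild the subspaces one at a time. The optimum is unknown, but a single draw can be imitated by sampling according to sensitivity. This costs a factor $\mathfrak S$, the total sensitivity, in the probability of success. The available bounds on $\mathfrak S$ are exponential in $j$, so paying for each draw separately gives a quadratic exponent again.

Our key result, Theorem 3.1, is that the exponential price need only be paid a logarithmic number of times. We prove it by describing the sampled points with few bits. Information about the earlier points certifies most of the distances of a later point, and only the uncertified distances contribute to its description.

Several ingredients come from earlier work.

- Grouping points by their distance from a growing subspace is from [8].
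- The count in Lemma 2.2 is a standard sampling argument [13]. Its use here was suggested by the harmonic bound of Asinowski, Keszegh and Miltzow [1], and by inference from earlier answers as in [16].
- Random projections were applied to projective clustering in [18].
- Lemma 4.2 adapts the method of Shyamalkumar and Varadarajan [22] for a single subspace; see also [6].

We prove all the versions that we need.

**Organization of the article.** Section 2 contains two preliminary lemmas, from which Section 3 derives the joint sampling theorem. Section 4 has the tools for fitting one subspace. Section 5 presents the algorithm, and Section 6 the lower bound.

## 2 Preliminaries: Naming Points with Few Bits

We phrase descriptions as messages from a *sender*, who knows everything, to a *receiver*, who knows only the points and the numerical parameters. Only the receiver has to be efficient.

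**Lemma 2.1.** *Let $W\ge4$ and $r\ge0$, and let $U$ be a sequence of points in $\mathbb R^d$ of norm at most $W$. Let $p\in U$, and let $f_1,\dots,f_r$ be linear functionals of norm at most $W^2$ with $f_i(p)=1$. Suppose that every $x$ preceding $p$ has $|f_i(x)|\le1/2$ for some $i$. Then $p$ can be named with*
$$O\bigl((rd+1)\log((r+1)d\log W)\bigr)$$
*bits. Decoding takes time $|U|\cdot((r+1)d\log W)^{O(1)}$.*

*Proof.* Put $\eta=1/(8(d+1))$ and $\rho=\eta/W^2$. The *level* of a number $t\ge0$ is $0$ if $t\le\rho$, and $\lceil\log(t/\rho)\rceil$ otherwise.

The receiver will delete points from $U$, but never $p$. For each $i$ it keeps a subspace $V_i$, initially $\{0\}$, and a linear functional $g_i$ on $V_i$. Let $\pi_i$ be the orthogonal projection onto $V_i$. We maintain
$$|f_i(\pi_ix)-g_i(\pi_ix)|\le\eta\dim V_i\qquad\text{for all }x\in U.\tag{2.1}$$

At the start, and whenever $V_i$ changes, the sender announces the level of $\mathrm{dist}(p,V_i)$. The receiver deletes all points whose distance from $V_i$ has a different level. If the level is $0$, then $|f_i(x)-g_i(\pi_ix)|\le(d+1)\eta=1/8$ on $U$. In that case the receiver also deletes all $x$ with $g_i(\pi_ix)<3/4$. The point $p$ survives, and every survivor has $f_i(x)\ge5/8$.

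Now repeat the following step. Let $x$ be the first remaining point. The sender says whether $x=p$, and if so we stop. Otherwise it names an $i$ with $|f_i(x)|\le1/2$. The current level for this $i$ must be positive. Hence $w=x-\pi_ix$ is nonzero, and $\mathrm{dist}(y,V_i)\le2\|w\|$ for all $y\in U$.

By (2.1), the number $f_i(w)+g_i(\pi_ix)$ lies in $[-1,1]$. The sender transmits it to within $\eta/2$. The receiver adds $w$ to $V_i$ and extends $g_i$ so that $|g_i(w)-f_i(w)|\le\eta/2$. The projection of each $y\in U$ changes by $tw$ with $|t|\le2$, so (2.1) is preserved.

Every step but the last raises some $\dim V_i$, so there are at most $rd+1$ steps. There are $O(\log(dW))$ possible levels, and the bounds follow. □

Every finite family of vectors in $\mathbb R^d$ has a *spanner*: a linearly independent subfamily in terms of which every member has all its coefficients in $[-1,1]$. By Cramer's rule, a basis of maximum volume is one [2].

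Consider vectors $v_{l,i}\in\mathbb R^d$, for $l\in[L]$ and $i\in[J]$. We say that $T\subseteq[L]$ *controls* the pair $(l,i)$ if $v_{l,i}$ is a combination, with coefficients in $[-1,1]$, of at most $d$ of the vectors $v_{t,i}$, $t\in T$. Given an ordering of $[L]$, *batch* $b=0,1,\dots$ consists of the indices in positions $2^b,\dots,2^{b+1}-1$. There are at most $\log(2L)$ batches.

**Lemma 2.2.** *There is an ordering of $[L]$ in which all but at most $Jd\log(2L)$ pairs $(l,i)$ are controlled by the union of the batches preceding that of $l$.*

*Proof.* Take a uniformly random ordering. Fix $i$ and a position in batch $b$. Let $l$ be the index in that position and $T$ the union of the earlier batches. Condition on the set $T\cup\{l\}$, which has $2^b$ elements, and fix a spanner of the corresponding vectors $v_{\cdot,i}$.

The index $l$ is uniform in this set, and $T$ controls $(l,i)$ unless $l$ indexes a member of the spanner. So the pair is uncontrolled with probability at most $d/2^b$. Each batch therefore has at most $Jd$ uncontrolled pairs in expectation. □

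## 3 Short Descriptions to Joint Sampling

In this section the algorithm is given nonempty index sets $I_1,\dots,I_L\subseteq[J]$. Seminorms $\nu_1,\dots,\nu_J$, which it is *not* given, define the functions
$$\psi_l(x)=\min_{i\in I_l}\nu_i(x).$$
We say that the seminorms and a tuple $(p_1,\dots,p_L)\in P^L$ are *$W$-admissible* if, for every $l$,
$$\sum_{x\in P}\psi_l(x)^\tau\le1\qquad\text{and}\qquad\psi_l(p_l)\ge1/W.$$
We want a single distribution on $P^L$ that gives each tuple a probability comparable to $\prod_l\psi_l(p_l)^\tau$, for all admissible seminorms at once. We begin in low dimension.

**Lemma 3.1.** *Let $W\ge4$, and let $P$ consist of $n$ points in $\mathbb R^d$ of norm at most $W$. There is an algorithm that runs in time $n(JLd\log W)^{O(1)}$ and either fails or outputs a tuple in $P^L$, with the following guarantee. If seminorms $\nu_i(x)=\|A_ix\|$ with $\|A_i\|\le W$ and a tuple $(p_1,\dots,p_L)$ are $W$-admissible, then this tuple is output with probability at least*
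$$(JLd\log W)^{-O(Jd^2\log(2L)+L)}\prod_{l=1}^L\psi_l(p_l)^\tau.$$

*Proof.* The algorithm draws independent uniformly random orders $\prec_1,\dots,\prec_L$ on $P$.

Fix admissible seminorms and a tuple. Let $\lambda_l$ be the power of two in $(\psi_l(p_l)/2,\psi_l(p_l)]$. At most $(2/\lambda_l)^\tau$ points have $\psi_l(x)>\lambda_l/2$, and $p_l$ is one of them. Hence, with probability at least $\prod_l(\psi_l(p_l)/4)^\tau$,
$$x\prec_lp_l\ \Longrightarrow\ \psi_l(x)\le\lambda_l/2\qquad\text{for all }l\text{ and }x.\tag{3.2}$$
Put $z=\log(JLd\log W)$. Assuming (3.2), we show that the whole tuple can be named with $b^*=O((Jd^2\log(2L)+L)z)$ bits to a receiver who knows the orders.

Let $v_{l,i}=p_l/2^{\lceil\log\nu_i(p_l)\rceil}$ if $i\in I_l$, and $v_{l,i}=0$ otherwise. In the first case $1/2<\nu_i(v_{l,i})\le1$. The sender announces an ordering given by Lemma 2.2, using $O(Lz)$ bits, and treats the batches in turn. Consider one batch, and let $T$ be the union of the earlier ones. The receiver already knows $p_t$ for $t\in T$.

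*Certifying distances.* For each $i$, the sender specifies a spanner $u_1,u_2,\dots$ of $\{v_{t,i}:t\in T\}$. Each member is given by its index $t$ and its power of two. This takes $O(z)$ bits per member, since $1/W\le\nu_i(p_t)\le W^2$. The sender also transmits numbers $\Gamma_{ab}$ within $\eta=1/(16d^4)$ of the inner products $\langle A_iu_a,A_iu_b\rangle\in[-1,1]$. Over all $i$, this costs $O(Jd^2z)$ bits for the batch.

For $x=\sum_ac_au_a$, the receiver defines
$$Q_i(x)=\sum_{a,b}\Gamma_{ab}c_ac_b-\eta\|c\|_1^2,$$
and it sets $Q_i(x)=0$ outside the span of the $u_a$. Then $Q_i(x)\le\nu_i(x)^2$ everywhere, and $Q_i(x)\ge\nu_i(x)^2-2\eta\|c\|_1^2$ on the span.

Suppose that $i\in I_l$ and $T$ controls $(l,i)$. Then $v_{l,i}$ lies in the span with $\|c\|_1\le d^2$, so the loss $2\eta\|c\|_1^2$ is at most $1/8\le\nu_i(v_{l,i})^2/2$. By homogeneity,
$$Q_i(p_l)\ge\nu_i(p_l)^2/2\ge\lambda_l^2/2.\tag{3.3}$$

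*Naming the points.* For each $l$ in the batch, the sender announces $\lambda_l$ and the set $R_l$ of those $i\in I_l$ for which $T$ does not control $(l,i)$. The receiver forms the sequence
$$U=\{x\in P:\ Q_i(x)\ge\lambda_l^2/2\ \text{ for all }i\in I_l\setminus R_l\},$$
ordered by $\prec_l$. By (3.3), $p_l\in U$. Every $x\in U$ has $\nu_i(x)>\lambda_l/2$ for all $i\in I_l\setminus R_l$. So by (3.2), every $x\in U$ preceding $p_l$ has $\nu_i(x)\le\lambda_l/2\le\nu_i(p_l)/2$ for some $i\in R_l$.

For $i\in R_l$, put $f_i(x)=\langle A_ix,A_ip_l\rangle/\nu_i(p_l)^2$. Then $f_i(p_l)=1$, $|f_i(x)|\le\nu_i(x)/\nu_i(p_l)$, and $\|f_i\|\le W^2$. Thus Lemma 2.1 applies. Including $\lambda_l$ and $R_l$, the point $p_l$ costs $O((|R_l|d+1)z)$ bits.

Since $\sum_l|R_l|\le Jd\log(2L)$, the message has the claimed length. The algorithm simply runs the receiver on $b^*$ random bits, and fails if they are malformed or the time bound is exceeded. Given (3.2), the bits begin with the correct message with probability at least $2^{-b^*}$. □

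We now remove the dependence on the ambient dimension. A *$k$-seminorm* with *coefficients* $c_1,\dots,c_k\ge0$ is a function
$$\nu(x)=\Bigl(\sum_{s=1}^kc_s^2\,\mathrm{dist}(x,V_s)^2\Bigr)^{1/2},$$
where the $V_s$ are subspaces of dimension at most $k$.

**Theorem 3.1.** *Let $P$ consist of $n$ points in the unit ball of $\mathbb R^m$, and let $W\ge4m$. There is an algorithm that runs in time $mn(JLk\log W)^{O(1)}$ and either fails or outputs a tuple in $P^L$, with the following guarantee. If $k$-seminorms $\nu_1,\dots,\nu_J$ with coefficients at most $W$ and a tuple $(p_1,\dots,p_L)$ are $W$-admissible, then this tuple is output with probability at least*
$$(JLk\log W)^{-O(Jk^2\log(2L)+L)}\prod_{l=1}^L\psi_l(p_l)^\tau.$$

*Proof.* Let $d=k+1$, and let $G$ be a $d\times m$ matrix of independent standard Gaussians. The algorithm applies Lemma 3.1 to the points $Gx$, indexed by $x\in P$, with a parameter $W'=(JLkW)^{O(1)}$.

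Fix admissible seminorms and a tuple. Define $\tilde\nu_i$ on $\mathbb R^d$ by replacing each subspace $V$ in $\nu_i$ with $GV$, and define $\tilde\psi_l$ accordingly. Each $\tilde\nu_i^2$ is a positive semidefinite quadratic form, as Lemma 3.1 requires.

For $x\notin V$, the image under $G$ of the component of $x$ orthogonal to $V$ is independent of $GV$. Hence $\mathrm{dist}(Gx,GV)=\xi\cdot\mathrm{dist}(x,V)$, where $\xi$ is a chi variable with $d-\dim V\ge1$ degrees of freedom. In particular, $\Pr[\xi<t]\le t$. For $x\in V$ both distances vanish. Bounding the largest of the $k$ values $\xi^\tau$ by their sum gives
$$\mathbb E\,\tilde\nu_i(Gx)^\tau\le K\nu_i(x)^\tau,\qquad K=k\,\mathbb E\chi_d^\tau=(2k)^{O(1)}.$$
By Markov's inequality and union bounds, each of the following fails with probability at most $1/4$:

- $\sum_{x\in P}\tilde\psi_l(Gx)^\tau\le4LK$ for all $l$;
- $\tilde\nu_i(Gp_l)\ge\nu_i(p_l)/(4JLk)$ for all $i$ and $l$;
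- $\|G\|\le2\sqrt{dm}$.

When all three hold, the seminorms $\tilde\nu_i/(4LK)^{1/\tau}$ and the tuple $(Gp_l)$ satisfy the hypotheses of Lemma 3.1 with $W'$. Each of the $L$ factors in the product has decreased by at most a factor $(2JLk)^{O(1)}$, which the stated bound absorbs. □

The output distribution does not depend on the seminorms. We may therefore use *different* seminorms to bound the probabilities of different tuples. This is what lets us imitate an adaptive process in Section 5.

## 4 Fitting One Subspace from Samples

We will want to sample from a cluster $A$ in proportion to $\phi^\tau$, where $\phi$ is the distance from a partly built subspace. Theorem 3.1 does not let us restrict attention to $A$. It does let us sample according to $\min(h,c\phi)^\tau$, where $h$ is the distance from the other subspaces. The next lemma chooses $c$ so that the points with $h<c\phi$ are cheap to give away, while the others retain enough weight.

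**Lemma 4.1.** *Let $|A|\le n$, let $h,\phi:A\to[0,1]$, and put $\Phi(c)=\sum_{x\in A}\min(h(x),c\phi(x))^\tau$. Suppose that $\Phi(1)>\beta>0$, and let $D\ge\log(2n/\beta)$ be an integer. Then some $c\in(0,1)$ satisfies*
$$\Phi(c)\le\beta\qquad\text{and}\qquad\sum_{x\in A:\ h(x)\ge c\phi(x)}(c\phi(x))^\tau\ \ge\ \frac{\beta}{2D}.$$

*Proof.* Define $c_a$ by $c_a^\tau=2^a\beta/(2n)$. Then $\Phi(c_0)\le\beta/2$ and $c_D\ge1$. Let $a^*\le D$ be the first index with $\Phi(c_{a^*})>\beta$. Some $a<a^*$ has $\Phi(c_{a+1})-\Phi(c_a)\ge\beta/(2D)$.

A point with $h(x)<c_a\phi(x)$ contributes nothing to this difference, and any other point contributes at most $(c_a\phi(x))^\tau$. Take $c=c_a$, which is below $1$ because $\Phi(c_a)<\Phi(1)$. □

The second lemma finds one direction of a good subspace. Write $\mathrm{mass}(B)=\sum_{x\in B}\|x\|^\tau$. For $0<\delta\le1/16$, let
$$q=1+\Bigl\lceil\frac4\delta\ln\frac1\delta\Bigr\rceil,\qquad\theta=\frac12\Bigl(\frac\delta2\Bigr)^\tau,$$
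and let $\mathcal G$ be the set of multiples of $\zeta=\delta^3/16$ in $[-2/\delta,2/\delta]$.

**Lemma 4.2.** *Let $A$ be a multiset of at most $n$ vectors in a Euclidean space with $\mathrm{mass}(A)>0$, and let $F$ be a nonzero subspace. There is a procedure, depending on $A$ and $F$, that takes at most $q$ steps and has these properties.*

*(a) In each step it offers a set $B\subseteq A$ with $\mathrm{mass}(B)\ge\theta\,\mathrm{mass}(A)$, all of whose members have $\|x\|^\tau\ge\theta\,\mathrm{mass}(A)/n$. An arbitrary $x\in B$ is then chosen.*

*(b) The first step sets $u=x/\|x\|$. Each later step replaces $u$ by the normalization of $au+bx/\|x\|$, for some $a,b\in\mathcal G$.*

*(c) Whatever the choices, the final $u$ lies in a subspace $\hat F$ with $\dim\hat F=\dim F$ and $\mathrm{cost}(A,\hat F)\le(1+4\delta)^\tau\mathrm{cost}(A,F)$.*

*Proof.* Put $S=\mathrm{mass}(A)^{1/\tau}$ and $\kappa=\mathrm{cost}(A,F)^{1/\tau}$. For (a) it suffices to find sets of mass at least $2\theta S^\tau$, and then delete their members with $\|x\|^\tau<\theta S^\tau/n$.

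The first set is $\{x:\mathrm{dist}(x,F)\le2\kappa\|x\|/S\}$. By Markov's inequality its mass is at least $S^\tau/2$. After this step $\alpha=\mathrm{dist}(u,F)$ is at most $2\kappa/S$, and the later steps will only decrease $\alpha$.

Given $u$, choose a unit vector $f\in F$ such that the projection of $u$ onto $F$ is a multiple of $f$. Let $F_0=F\cap f^\perp$ and $\hat F=F_0+\mathbb Ru$, and note that $u\perp F_0$. The projections onto $F$ and $\hat F$ differ by $ff^T-uu^T$, which has norm $\alpha$. Hence
$$\mathrm{dist}(x,\hat F)\le\mathrm{dist}(x,F)+\alpha\|x\|.\tag{4.4}$$
If $\hat F$ satisfies (c), the procedure stops. Otherwise $\alpha>0$, and the next set is
$$B=\{x\in A:\ \mathrm{dist}(x,\hat F)>(1+\delta)\,\mathrm{dist}(x,F)+\delta\alpha\|x\|\}.$$
Using (4.4) on $B$, and Minkowski's inequality, we get
$$(1+4\delta)\kappa<(1+\delta)\kappa+\delta\alpha S+\alpha\,\mathrm{mass}(B)^{1/\tau}.$$
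Since $\alpha\le2\kappa/S$, this gives $\mathrm{mass}(B)\ge(\delta S/2)^\tau=2\theta S^\tau$.

We claim that any $x\in B$ allows $\alpha$ to be multiplied by at most $1-\delta/4$. Scale $x$ to unit length, and let $y$ be its projection onto $F_0^\perp$. Then $\mathrm{dist}(x,F)=\mathrm{dist}(y,\mathbb Rf)$ and $\mathrm{dist}(x,\hat F)=\mathrm{dist}(y,\mathbb Ru)>0$. Let $v=au+by$ be the projection of $f$ onto the plane spanned by $u$ and $y$, and let $\alpha'=\|f-v\|$.

The parallelepiped spanned by $f,u,y$ has volume $\alpha'\,\mathrm{dist}(y,\mathbb Ru)$. Its volume is also at most $\mathrm{dist}(u,\mathbb Rf)\,\mathrm{dist}(y,\mathbb Rf)$. Therefore
$$\alpha'\le\frac{\alpha}{1+\delta},\qquad\|v\|=\sqrt{1-\alpha'^2}\ge\delta.$$
The vector $w=au+bx$ differs from $v$ by an element of $F_0$. So $\|w\|\ge\|v\|\ge\delta$, and
$$\mathrm{dist}(w,F)=\mathrm{dist}(v,\mathbb Rf)=\alpha'\|v\|\le(1-\delta/2)\,\alpha\|w\|.$$

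It remains to round $a$ and $b$. We have $|b|\,\mathrm{dist}(y,\mathbb Ru)=\mathrm{dist}(v,\mathbb Ru)\le\mathrm{dist}(f,\mathbb Ru)=\alpha$, while $\mathrm{dist}(y,\mathbb Ru)>\delta\alpha$. Thus $|b|\le1/\delta$ and $|a|\le1+|b|\le2/\delta$. Also $\mathrm{dist}(x,F)\le\alpha/\delta$, by (4.4) and the definition of $B$.

Round $a$ and $b$ toward zero to elements of $\mathcal G$. This changes $\mathrm{dist}(w,F)$ by at most $2\zeta\alpha/\delta\le\delta\alpha\|w\|/8$, and changes $\|w\|$ by at most $2\zeta\le\delta\|w\|/8$. The new value of $\alpha$ is therefore at most
$$\frac{1-3\delta/8}{1-\delta/8}\,\alpha\le(1-\delta/4)\,\alpha,$$
as claimed. After $q-1$ such steps we have $\alpha\le2\delta\kappa/S$, and then (c) holds by (4.4) and Minkowski's inequality. □

## 5 Projective Clustering in High Dimensions

We first treat arbitrary real points in the unit ball of $\mathbb R^m$, allowing a small additive error $\sigma\in(0,1/2]$. We may assume $k<m$. Let $0<\varepsilon\le1$, and set
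$$C=\max(\mathrm{opt},\sigma),\qquad\beta=\frac{\varepsilon C}{4jk},\qquad\delta=\frac{\varepsilon}{16k\tau},\qquad D=\Bigl\lceil\log\frac{8jkn}{\varepsilon\sigma}\Bigr\rceil.$$
Take $q$, $\theta$ and $\mathcal G$ from Section 4, and put $L_0=jkq=O(E)$.

There are three steps. We describe a process that knows an optimal shape and rebuilds it from input points. We then imitate the process using Theorem 3.1. Finally, we use integrality to remove $\sigma$.

**5.1 Rebuilding an Optimal Shape.** Let $F_1,\dots,F_j$ be optimal subspaces of dimension $k$, and let $Z_0=\{0\}$. The process keeps a current subspace for each index $0,\dots,j$, and an assignment of the points to indices. Initially the subspaces are $Z_0,F_1,\dots,F_j$, and each point is assigned to a nearest $F_i$.

*Stage* $i=1,\dots,j$ replaces $F_i$ by a subspace $Z_i$. Throughout this stage, let
$$h_i(x)=\mathrm{dist}(x,\ Z_0\cup\dots\cup Z_{i-1}\cup F_{i+1}\cup\dots\cup F_j).$$
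Write $H$ for the current subspace of index $i$. We also keep a subspace $V\subseteq H$, initially $\{0\}$.

The stage has up to $k$ *phases*. At the start of a phase, let $A$ be the set of points assigned to $i$ and let $\phi=\mathrm{dist}(\cdot,V)$. Define $\Phi$ as in Lemma 4.1, with $h=h_i$.

1. If $\Phi(1)\le\beta$, set $H=V$, assign each point of $A$ to a nearest current subspace, and end the stage.
2. Otherwise take $c$ from Lemma 4.1. Move each $x\in A$ with $h_i(x)<c\phi(x)$ to the nearest of the other subspaces. Call the remaining set $A'$.
3. Apply Lemma 4.2 inside $V^\perp$, to the projection of $A'$ and the subspace $H\cap V^\perp$. The projection has positive mass by Lemma 4.1. With the resulting $u$ and $\hat F$, set $H\leftarrow V+\hat F$ and then $V\leftarrow V+\mathbb Ru$.

When the stage ends we have $V=H$, and we call this subspace $Z_i$.

We fix deterministic rules for everything except the choice of points from the offered sets. A complete *run* of the process is then determined by its sequence $p_1,\dots,p_L$ of chosen points, where $L\le L_0$.

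**Lemma 5.1.** *In every run, the assignment has cost at most $(1+\varepsilon)C$ before and after each phase. In particular, $\mathrm{cost}(P,Z_1\cup\dots\cup Z_j)\le(1+\varepsilon)C$.*

*Proof.* Let $e_i$ be the current cost of the points assigned to $i$. Let $r_i$ be $k$ minus the number of completed phases of stage $i$, with $r_i=0$ if $i=0$ or the stage is over. The cost of the assignment is at most
$$\Psi=\sum_i(1+4\delta)^{\tau r_i}e_i.$$
Each multiplier is at most $e^{\varepsilon/4}$, so initially $\Psi\le e^{\varepsilon/4}C$.

The points reassigned in step 1 or 2 have total new cost at most $\beta$, so they raise $\Psi$ by at most $e^{\varepsilon/4}\beta$. The distance from a point to a subspace containing $V$ is unchanged when both are projected onto $V^\perp$. Hence step 3 multiplies $e_i$ by at most $(1+4\delta)^\tau$, which is offset by the decrease of $r_i$. Thus we always have
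$$\Psi\le e^{\varepsilon/4}(C+jk\beta)\le e^{\varepsilon/2}C\le(1+\varepsilon)C.$$
For the last assertion, note that $Z_0\subseteq Z_1$. □

Put $N=3k^{1+\tau/2}C$. Give a point $x$ offered in some step the *weight* $(c\phi(x))^\tau/N$, using the $c$ and $\phi$ of the current phase. By Lemmas 4.1 and 4.2(a), every offered set has total weight at least
$$\gamma=\frac{\theta\beta}{2DN}=\frac{\theta\varepsilon}{24\,jk^{2+\tau/2}D},$$
and each of its members has weight at least $\gamma/n$. Write $\omega_l$ for the weight of $p_l$ in a given run. Since $\gamma\le1$, induction on the depth of the tree of choices gives
$$\sum_{\text{runs}}\ \prod_l\omega_l\ \ge\ \gamma^{L_0}.\tag{5.5}$$

**5.2 Imitating the Process.** Fix a run. For each phase $s$ of stage $i$ that reaches step 2, let $c_{i,s}$ and $\phi_{i,s}$ be its $c$ and $\phi$. Put
$$\mu_i=\Bigl(\sum_sc_{i,s}^2\,\phi_{i,s}^2\Bigr)^{1/2}.$$
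We associate with the run the following $J=3j+1$ functions, listed in a fixed order and each divided by $N^{1/\tau}$:
$$\mathrm{dist}(\cdot,Z_0),\dots,\mathrm{dist}(\cdot,Z_j),\qquad\mathrm{dist}(\cdot,F_1),\dots,\mathrm{dist}(\cdot,F_j),\qquad\mu_1,\dots,\mu_j.$$
They are $k$-seminorms with coefficients at most $1/\sigma$. If $p_l$ is chosen in stage $i$, let $I_l$ consist of the positions of $Z_0,\dots,Z_{i-1}$, of $F_{i+1},\dots,F_j$, and of $\mu_i$. This index set depends only on $i$, and
$$\psi_l=\min(h_i,\mu_i)/N^{1/\tau}.$$

**Lemma 5.2.** *For every run and every $l$, we have $\sum_{x\in P}\psi_l(x)^\tau\le1$ and $\psi_l(p_l)^\tau\ge\omega_l$.*

*Proof.* Let $p_l$ belong to stage $i$. Consider a phase $s$ of this stage that reaches step 2, with cluster $A$ at its start. The points outside $A$ are assigned to subspaces that occur in $h_i$. So by Lemmas 4.1 and 5.1,
$$\sum_{x\in P}\min\bigl(h_i(x),c_{i,s}\phi_{i,s}(x)\bigr)^\tau\le\beta+\sum_{x\notin A}h_i(x)^\tau\le3C.$$
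Since $\mu_i\le\sqrt k\max_sc_{i,s}\phi_{i,s}$, we have
$$\min(h_i,\mu_i)^\tau\le k^{\tau/2}\sum_s\min(h_i,c_{i,s}\phi_{i,s})^\tau.$$
Summing over $P$ gives the first claim.

If $p_l$ is chosen in phase $s$, then it survived step 2 of that phase. So both $h_i(p_l)$ and $\mu_i(p_l)$ are at least $c_{i,s}\phi_{i,s}(p_l)$, which gives the second claim. □

Thus the seminorms and the points of every run are $W$-admissible for $W=\max(4m,1/\sigma,n/\gamma)$. This number can be computed without knowing $C$. One *trial* of the algorithm is as follows.

1. For each stage and phase, guess its number of steps uniformly from $\{0,\dots,q\}$. This determines $L$ and the sets $I_l$.
2. If $L>0$, draw $(p_1,\dots,p_L)$ using Theorem 3.1.
3. For each step, guess $(a,b)$ uniformly from $\mathcal G^2$.
4. For each $i$, start with $V=\{0\}$. For each phase with a positive number of steps, project its points onto $V^\perp$, compute $u$ by the rule in Lemma 4.2(b), and add $u$ to $V$. Let $Z_i$ be the final $V$.
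5. Compute $\mathrm{cost}(P,Z_1\cup\dots\cup Z_j)$.

A trial is abandoned if the sampler fails or a zero vector has to be normalized.

**Theorem 5.1.** *Let $P$ consist of $n$ points in the unit ball of $\mathbb R^m$. Let $j,k\ge1$, $0<\varepsilon\le1$ and $0<\sigma\le1/2$, and put $\Lambda=2jk\varepsilon^{-1}\log(mn/\sigma)$. In time $mn\,\Lambda^{O(E)}$ one can compute $j$ linear subspaces of dimension at most $k$ whose union, with probability at least $0.9$, has cost at most $(1+\varepsilon)\max(\mathrm{opt},\sigma)$.*

*Proof.* A trial takes time $mn\,\Lambda^{O(1)}$. The quantities $q$, $|\mathcal G|$, $1/\gamma$ and $JL_0k\log W$ are all $\Lambda^{O(1)}$, and $Jk^2\log(2L_0)+L_0=O(E)$.

Fix a run. Steps 1 and 3 guess its step counts and coefficients with probability $\Lambda^{-O(E)}$. Given this, Theorem 3.1 and Lemma 5.2 show that step 2 returns its points with probability at least $\Lambda^{-O(E)}\prod_l\omega_l$. When all this happens, the trial computes exactly the subspaces $Z_i$ of the run.

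Distinct runs have distinct sequences of points, so these events are disjoint. By (5.5) and Lemma 5.1, a trial finds a shape of cost at most $(1+\varepsilon)C$ with probability at least $\Lambda^{-O(E)}\gamma^{L_0}=\Lambda^{-O(E)}$. We perform $\Lambda^{O(E)}$ independent trials and return the cheapest shape. □

**5.3 Integer Points and Affine Subspaces.** Now let $P\subset\mathbb Z^m$ have coordinates of magnitude at most $\Delta\ge2$, and put $R=\sqrt m\,\Delta$. We need a variant of [24, Lemma 5.1].

**Lemma 5.3.** *Suppose that a union of $j$ linear subspaces of dimension at most $k$ has cost less than $\rho=((k+1)R)^{-\tau(k+1)}$. Assign each point to a nearest subspace. Then each cluster spans at most $k$ dimensions.*

*Proof.* Otherwise some cluster contains $k+1$ independent integer vectors. Their Gram determinant is at least $1$, and their matrix has norm at most $\sqrt{k+1}\,R$. So its least singular value is at least $(\sqrt{k+1}\,R)^{-k}$.

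Projecting the vectors onto their subspace gives a matrix of rank at most $k$. Hence one of the vectors moves by at least $(\sqrt{k+1}\,R)^{-k}/\sqrt{k+1}\ge\rho^{1/\tau}$, a contradiction. □

We can now prove our main result.

**Theorem 5.2.** *Fix $\tau\ge1$. Let $P$ consist of $n$ points of $\mathbb Z^m$ with coordinates of magnitude at most $\Delta\ge2$. Let $j,k\ge1$ and $0<\varepsilon\le1$. For both linear and affine $(j,k)$ projective clustering, a randomized algorithm returns, with probability at least $0.9$, a shape of cost at most $(1+\varepsilon)\,\mathrm{opt}$ in time*
$$mn\,\bigl(2jk\varepsilon^{-1}\log(mn\Delta)\bigr)^{O(jk^2\varepsilon^{-1}\log(2jk/\varepsilon))}.$$
*For $\Delta=(mn)^{O(1)}$, this is at most $2^{O(jk^2\varepsilon^{-1}\log^2(2jk/\varepsilon))}(mn)^{1+o(1)}$, where the $o(1)$ does not depend on $j$, $k$ or $\varepsilon$.*

*Proof.* **Linear subspaces.** Apply Theorem 5.1 to $P/R$ with $\sigma=\rho/(3R^\tau)$. Note that $\log(1/\sigma)=O(k\log(km\Delta))$. We obtain a shape whose cost on $P$ is at most $(1+\varepsilon)\max(\mathrm{opt},\rho/3)$.

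If this cost is less than $\rho$, we return the spans of the clusters. By Lemma 5.3 they form a shape of cost zero. Otherwise $\mathrm{opt}>\rho/3$, and the shape is already a $(1+\varepsilon)$-approximation.

**Affine subspaces.** Let $M=\lceil20nR/\varepsilon\rceil$, and solve the linear $(j,k+1)$ problem on the points $(p,M)$. An affine subspace $F$ lifts to the span of $F\times\{M\}$ without increasing any distance. So the cost found is at most $(1+\varepsilon)\,\mathrm{opt}\le2nR^\tau$.

For each subspace $Z$ found, return $\{y:(y,M)\in Z\}$. This is an affine subspace of dimension at most $k$, or it is empty, in which case we replace it by any point.

Suppose that the nearest point to $(p,M)$ in the lifted shape is $(p+a,M+b)$, at distance $t\le2nR$. Then $y=M(p+a)/(M+b)$ lies in the returned shape, and
$$\|y-p\|=\frac{\|Ma-bp\|}{M+b}\le\frac{M+R}{M-2nR}\,t\le(1+\varepsilon/5)\,t.$$
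Dividing $\varepsilon$ by a constant depending on $\tau$ gives the guarantee.

**The second time bound.** If $\log(mn\Delta)\le E^2$, the logarithm of the base in the first bound is $O(\log(2jk/\varepsilon))$. Otherwise $jk/\varepsilon\le E<\sqrt{\log(mn\Delta)}$, and the entire factor multiplying $mn$ is $(mn\Delta)^{o(1)}$. □

## 6 A Lower Bound

This section uses the usual bit model of computation. The Exponential Time Hypothesis (ETH) implies that, for some $c_0>0$, vertex cover on $N$-vertex graphs of maximum degree three cannot be solved in time $O(2^{c_0N})$ [14, 15]. For randomized algorithms we assume the randomized form of ETH. A reduction from vertex cover to covering by lines appears in [19]. Ours makes each subspace choose among $\Theta(k)$ vertices.

**Theorem 6.1.** *Assume ETH. There are constants $c>0$ and $k_0$ such that, for every fixed $k\ge k_0$, no algorithm decides in time $2^{cjk}(mn)^{O(1)}$ whether an integer instance, linear or affine, has $\mathrm{opt}=0$. Hence no approximation factor is attainable in this time.*

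*Proof.* Take a graph of maximum degree three with $N$ vertices, none isolated, and a budget $K$. Let $k\ge48$ and $g=\lfloor k/7\rfloor$. Using a greedy 4-coloring, partition the vertices into independent sets $X_1,\dots,X_j$ of size at most $g$, with $j\le N/g+4$. Then $jk\le8N+4k$. We build one instance for each $(s_1,\dots,s_j)\in\{0,\dots,g\}^j$ with $\sum_is_i\le K$.

Give every edge its own coordinate, identify the edge with the corresponding unit vector, and put that vector in $P$. The differences $e-e'$ of edges that share a vertex of $X_i$ span at most $2g$ dimensions. Take a basis consisting of such differences, and add unit vectors in new coordinates private to $i$, until there are $r=k-s_i$ vectors $v_1,\dots,v_r$. Call their span $B_i$. It has at least $k-3g>k/2$ private coordinates.

Let $\pi$ be a prime with $jk+1<\pi\le2jk+2$. For each $i$, add to $P$ the points
$$\sum_{b=1}^r(t^b\bmod\pi)\,v_b,\qquad t=1,\dots,jk+1.$$
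All coordinates are $O(jk)=O(n)$. Any $r+1$ of these points are affinely independent, because a Vandermonde determinant is nonzero modulo $\pi$.

Suppose that $j$ affine subspaces of dimension at most $k$ cover $P$. For each $i$, one of them contains $k+1$ of the points just added. It therefore contains $B_i$, and with it the origin. None of them contains two of the $B_i$, because of the private coordinates. So they are linear subspaces, which we can number so that $F_i\supseteq B_i$.

Modulo $B_i$, the edges at any one vertex of $X_i$ become equal, and the distinct classes of edges are linearly independent. Hence $F_i$ contains at most $s_i$ classes. Each class is a star or a single edge, so the graph has a vertex cover of size at most $K$.

Conversely, let $S$ be such a vertex cover, and take $s_i=|S\cap X_i|$. Adding to $B_i$ one edge at each vertex of $S\cap X_i$ gives $j$ linear subspaces of dimension $k$ that cover $P$.

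There are at most $k^j$ instances, each of polynomial size. An algorithm as in the statement would thus solve vertex cover in time $2^{(c+(\log k)/k)(8N+4k)}N^{O(1)}$. For small $c$ and large $k_0$, this contradicts ETH. □

## 7 Conclusions

We end with three remarks.

- Integrality enters the algorithm only through Lemma 5.3. For real points in the unit ball, Theorem 5.1 gives a $(1+\varepsilon)$-approximation whenever $\mathrm{opt}\ge\sigma$, and $\sigma$ affects the base of the running time only through $\log(1/\sigma)$.
- The lifting in Theorem 5.2 turns $j$-means into the linear problem with $k=1$ and $\tau=2$. Under the hypothesis of [4], whose hard instances have $0/1$ coordinates, the product $j/\varepsilon$ in our exponent therefore cannot be replaced by $(j/\varepsilon)^{1-\Omega(1)}$ for squared distances.
- We have not determined the dependence on $k$. For fixed $\varepsilon$, the exponent lies between $\Omega(jk)$ and $\tilde O(jk^2)$. The second factor of $k$ arises both in Theorem 3.1 and in building each subspace one direction at a time.
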